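\documentclass[12pt]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\numberwithin{theorem}{section}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\mld}{\operatorname{mld}}
\newcommand{\disc}{\operatorname{disc}}
\newcommand{\pr}{\operatorname{pr}}
\newcommand{\Gr}{\operatorname{Gr}}
\newcommand{\ch}{\operatorname{ch}}
\newcommand{\ord}{\operatorname{ord}}
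\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sh}{\mathsf{s}}
\newcommand{\co}{\mathsf{c}}
\newcommand{\saw}[1]{(\!(#1)\!)}
\newcommand{\exSymbol}{$\diamondsuit$}

\title[Facets, discriminants and the ML degree]{Facets, discriminants and \\ the maximum likelihood degree \\ of log-linear models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We bound the complexity of a log-linear model with arbitrary positive weights in terms of its dimension $n$ and its maximum likelihood (ML) degree $k$. We show that its polytope, which decides whether the maximum likelihood estimate exists, has at most $\frac92 n(n+2)k$ facets. We also show that, after a monomial and a triangular birational change of parameters, its partition function is a product of integer powers of polynomials whose number and degrees are bounded in terms of $n$ and $k$. Both results come from a bound on the discriminant of the likelihood equations, which holds for every smooth very affine variety of positive ML degree.
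\end{abstract}

\maketitle

\section{Introduction}

Algebraic statistics has two measures of the difficulty of maximum likelihood estimation in a log-linear model. The first is polyhedral. The maximum likelihood estimate (MLE) exists precisely when the sufficient statistic lies in the interior of a polytope, so each facet is one way for it to fail. The second is algebraic. It is the ML degree, the number of complex solutions of the likelihood equations \cite{CHKS,HS}. Am\'endola, Kohn, Reichenbach and Seigal \cite{AKRS} placed existence and computation of the MLE in one framework, as polystability and norm minimization for a torus action. In this paper we show that the second measure controls the first, and we describe the models for which it is bounded.

If the states carry general weights, the ML degree is the normalized volume of the polytope \cite{ABB}. The models used in statistics have special weights, and their ML degree can be far smaller: $n$ independent coins have volume $n!$ and ML degree one. The drop has been analyzed for particular polytopes \cite{ABB,HKNR}, and it is known that passing to a face cannot increase the ML degree \cite{AOW}. Structural results have concentrated on ML degree one. They include Huh's parametrization \cite{Huh14}, the classifications for graphical models \cite{GMS} and for surfaces \cite{GRS}, and families in higher dimension \cite{CC,DDPS,DLL}. Our results hold for every ML degree, every dimension and all positive weights.

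The central object is the set of data for which solutions of the likelihood equations collide or escape. It is studied in \cite{RT,SV}, and for hyperplane arrangements in \cite{KKT}. For a smooth very affine variety of dimension $n$ and ML degree $k>0$, we prove that its codimension one part has degree at most $\frac92 n(n+2)k$, counted with multiplicities. The proof compares the cusps of a projection to a surface with the second moment of certain Hodge numbers. It draws on three earlier ideas: the link between this moment and Chern numbers \cite{LW}, its analogue for the spectrum of a singularity \cite{Her}, and the use of semicontinuity of Hodge numbers to count singular points \cite{Var}.

Sections~\ref{sec:mle} and~\ref{sec:hodge} collect background on likelihood equations and Hodge numbers. In Section~\ref{sec:main} we give the discriminant bound (Theorem~\ref{thm:disc}), the bound on facets (Theorem~\ref{thm:facets}), and the description of models of bounded dimension and ML degree (Theorem~\ref{thm:structure}). As an application, every log-linear model that contains the Ising model on a complete graph has exponential dimension or exponential ML degree (Corollary~\ref{cor:ising}). We count the cusps in Section~\ref{sec:cusps}. Section~\ref{sec:comparison} compares our results with the case of general weights and states two questions.

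\section{Maximum likelihood estimation}
\label{sec:mle}

In this section we fix the statistical setting and define the discriminant degree.

\subsection{Log-linear models}

Let $a_1,\dots,a_m$ be points that affinely generate the lattice $\ZZ^n$, where $n\geq1$, and let $w_1,\dots,w_m>0$ be weights. The associated \emph{log-linear model} consists of the distributions
\[ p_j=\frac{w_jt^{a_j}}{f(t)},\qquad\text{where}\quad f(t)=\sum_{j=1}^m w_jt^{a_j}\quad\text{and}\quad t\in\RR_{>0}^n . \]
It has dimension $n$. We call $f$ its \emph{partition function} and $P=\mathrm{conv}\{a_1,\dots,a_m\}$ its \emph{polytope}. The models of \cite{AKRS} are those with all weights equal to one.

Write $\theta_i=t_i\,\partial/\partial t_i$ and $\mu_f=(\theta_1f/f,\dots,\theta_nf/f)$. Given counts $u\in\ZZ^m_{\geq0}$, not all zero, let $b=\sum_j u_ja_j/\sum_j u_j$. The MLE exists if and only if $b$ is in the interior of $P$. It is then given by the unique positive solution of $\mu_f(t)=b$, see \cite{Sul}.

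The map $\mu_f$ is defined for any non-zero complex Laurent polynomial $f$, on the variety $U_f=\{t\in(\CC^*)^n: f(t)\neq0\}$. The \emph{ML degree} $\mld(f)$ is the number of points in its fiber over a general point of $\CC^n$. It is positive if $f$ has positive coefficients and a full-dimensional Newton polytope, since the image then contains the interior of that polytope.

\subsection{The discriminant}

Let $U\subseteq(\CC^*)^r$ be a smooth irreducible closed subvariety of dimension $n\geq1$. We call $U$ a \emph{smooth very affine variety}. For $b\in\CC^r$, let $\omega_b$ be the restriction of $\sum_i b_i\,dz_i/z_i$ to $U$. The likelihood correspondence
\[ \mathcal Z=\{(z,[b])\in U\times\PP^{r-1}:\omega_b(z)=0\} \]
is a projective bundle over $U$ of total dimension $r-1$. Let $\pr:\mathcal Z\to\PP^{r-1}$ be the projection. Its degree $k$ is the ML degree of $U$, and $k=(-1)^n\chi(U)$ by \cite{Huh13}. We assume throughout that $k>0$.

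Let $S\subset\PP^{r-1}$ be an irreducible hypersurface. The fiber of $\pr$ over a general point of $S$ is finite, so it has $k-\delta(S)$ points for some $\delta(S)\geq0$. Only finitely many $S$ have $\delta(S)>0$.

\begin{definition}
The \emph{discriminant degree} of $U$ is $\disc(U)=\sum_S\delta(S)\deg S$.
\end{definition}

Let $\Gamma$ be the preimage under $\pr$ of a general line. Counting the points in the fibers of $\Gamma\to\PP^1$ gives
\begin{equation}\label{eq:hurwitz}
\disc(U)=2k-\chi(\Gamma).
\end{equation}
We regard $U_f$ as a very affine variety through $t\mapsto(t,1/f(t))$. Then $\mathcal Z\cong U_f$, and $\pr$ is $\mu_f$ followed by the inclusion $\CC^n\subset\PP^n$.

\begin{example}\label{ex:coin}
A coin is described by $U_1=\{z_1+z_2=1\}\subset(\CC^*)^2$. It has one critical point, which is lost when $b_1$, $b_2$ or $b_1+b_2$ vanishes. Critical points on a product are pairs of critical points. Hence $U\times U_1$ has the same ML degree $k$ as $U$, and $\disc(U\times U_1)=\disc(U)+3k$. \hfill\exSymbol
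\end{example}

\section{Twisted Hodge numbers}
\label{sec:hodge}

In this section we recall the Hodge theory that we need. Let $Y$ be a smooth quasi-projective variety of pure dimension $n$. A \emph{good compactification} $(X,D)$ is a smooth projective variety $X\supseteq Y$ such that $D=X\setminus Y=\sum_i D_i$ is a simple normal crossing (snc) divisor. We write $D_i^\circ=D_i\setminus\bigcup_{j\neq i}D_j$.

For a unitary local system $\Lc$ of rank one on $Y$, we put
\[ \chi^p(Y,\Lc)=\sum_i(-1)^i\dim\Gr_F^pH^i_c(Y,\Lc),\qquad h(Y,\Lc)=(-1)^n\sum_p\chi^p(Y,\Lc)\,e^{(p-n/2)\xi}. \]
Thus $h$ is a function of a variable $\xi$. We also use $\chi^p$ for variations of Hodge structure. We rely on the following facts.

\begin{enumerate}\itemsep3pt
\item[(H1)] Let $\overline\Lc$ be the logarithmic extension of $\Lc$ to $X$ with residues $a_i\in(0,1]$ along $D_i$. Then $c_1(\overline\Lc)=-\sum_i a_iD_i$ and $\chi^p(Y,\Lc)=(-1)^p\chi(X,\Omega_X^p(\log D)\otimes\overline\Lc)$, see \cite{EV,Tim}.
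\item[(H2)] If all $a_i\neq1$, then $H^*_c(Y,\Lc)\to H^*(Y,\Lc)$ is an isomorphism. If $Y$ is also affine, these groups vanish outside degree $n$, see \cite{EV}.
\item[(H3)] Direct images, nearby cycles and vanishing cycles lift to mixed Hodge modules, and nearby cycles of a variation have the same ranks of $\Gr_F^p$ as the variation. Let $\VV$ be an admissible variation of mixed Hodge structure on $Y$ with quasi-unipotent local monodromy, and $\overline\VV$ its extension with residue eigenvalues in $(0,1]$. Then the $\Gr_F^p\overline\VV$ are vector bundles and
\[ \chi^p(Y,\VV)=\sum_q(-1)^q\chi\big(X,\Omega^q_X(\log D)\otimes\Gr_F^{p-q}\overline\VV\big). \]
See \cite{Sai}. We apply this with twists by local systems of finite order, by passing to a cyclic cover and taking an eigenspace.
\item[(H4)] Consider a bundle on a projective surface with a flat logarithmic connection, with residues $R_E$ along the components $E$ of an snc divisor. Then
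\[ \ch_1=-\sum_E\tr(R_E)E,\qquad \ch_2=\frac12\sum_E\tr(R_E^2)E^2+\sum_{x}\tr_x(R_ER_{E'}), \]
where $x\in E\cap E'$ runs over the crossing points \cite[Appendix B]{EV}.
\end{enumerate}

Put $\sh=2\sinh(\xi/2)$ and $\co=\cosh(\xi/2)$. Define power series in $x$ by
\[ Q(x)=\frac{x\sinh((x+\xi)/2)}{\sinh(x/2)}=\sh+\co\,x+\cdots,\qquad \beta(a,x)=\frac{xe^{-ax}}{1-e^{-x}}. \]
For a vector bundle, $Q$ denotes the product of $Q(x)$ over its Chern roots. This class is multiplicative in exact sequences, and it is invertible over the field of meromorphic functions of $\xi$. The series $\beta$ satisfies
\begin{equation}\label{eq:average}
\int_0^1\beta(a,x)\,da=1 .
\end{equation}

\begin{lemma}\label{lem:hrr}
The function $h=h(Y,\Lc)$ equals $\int_XQ(\Omega^1_X(\log D))\prod_i\beta(a_i,D_i)$. In particular,
\[ h(0)=(-1)^n\chi(Y),\qquad h'(0)=(-1)^n\sum_i\big(a_i-\tfrac12\big)\chi(D_i^\circ). \]
\end{lemma}

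\begin{proof}
Let $x_j$ be the Chern roots of $\Omega^1_X(\log D)$. The Todd class of $X$ is
\[ \prod_j\frac{x_j}{e^{x_j}-1}\prod_i\frac{D_i}{1-e^{-D_i}}. \]
By (H1) and Riemann--Roch, $h$ is the integral of its product with the class $e^{-\sum a_iD_i}\prod_je^{-\xi/2}(e^{\xi+x_j}-1)$. This is the first formula. Modulo $\xi^2$ we have $Q(\Omega^1_X(\log D))=c_n+\xi c_{n-1}$. The other formulas follow, because $c_n$ has degree $(-1)^n\chi(Y)$ and $c_{n-1}\cdot D_i=(-1)^{n-1}\chi(D_i^\circ)$.
\end{proof}

For a function $g(\xi)$ that is holomorphic at zero, we put $\Theta(g)=g''(0)-\frac14g(0)$.

\begin{lemma}\label{lem:theta}
Let $g=\sum_jg_je^{j\xi}$ be a finite sum with $g_j\geq0$ and $j\in\frac12+\ZZ$. Then $\Theta(g)\geq0$ and $\Theta(g)\geq2|g'(0)|-g(0)$.
\end{lemma}

\begin{proof}
For $j\in\frac12+\ZZ$ we have $j^2-\frac14\geq2|j|-1\geq0$.
\end{proof}

\section{Main Results}
\label{sec:main}

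We first bound the discriminant degree. We apply the bound to existence of the MLE in Section~\ref{sec:existence}, and to the shape of the partition function in Section~\ref{sec:bounded}.

\subsection{The ML degree bounds the discriminant}

\begin{theorem}\label{thm:disc}
Let $U$ be a smooth very affine variety of dimension $n\geq1$ and ML degree $k>0$. Then
\[ \disc(U)\leq\tfrac92\,n(n+2)\,k. \]
If $n$ is odd, then $\disc(U)\leq3k+\frac92(n^2-1)k$.
\end{theorem}

We deduce this from two statements about a projection to the torus $T=(\CC^*)^2$. The first describes a general projection and is proved in Appendix~\ref{app:pencil}.

\begin{proposition}\label{prop:pencil}
Let $U$ be as in Theorem~\ref{thm:disc}, with $n\geq3$. For all $(b,b')\in\ZZ^r\times\ZZ^r$ outside a proper Zariski closed set, the map $\pi=(z^b,z^{b'}):U\to T$ has the following properties.
\begin{itemize}\itemsep3pt
\item[(a)] Its critical locus is a smooth curve $\Gamma$, isomorphic to the preimage under $\pr$ of the line through $b$ and $b'$. On $\Gamma$ the differential $d\pi$ has rank one. All but finitely many points of $\Gamma$ are \emph{folds}: the fiber of $\pi$ has an $A_1$ singularity and $\pi|_\Gamma$ is an immersion. The other points are \emph{cusps}: the fiber has an $A_2$ singularity.
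\item[(b)] The map $\pi$ extends to a projective morphism $X_T\to T$, where $X_T$ is smooth and $X_T\setminus U$ is an snc divisor whose strata are all smooth over $T$.
\item[(c)] The number $\varkappa$ of cusps satisfies $-\chi(\Gamma)=k+\varkappa$.
\end{itemize}
\end{proposition}

The second statement is the main step. We prove it in Section~\ref{sec:cusps}.

\begin{theorem}\label{thm:cusps}
In the setting of Proposition~\ref{prop:pencil}, if $n$ is odd then $\varkappa\leq\frac92(n^2-1)k$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:disc}]
If $n=1$, the forms in a general pencil have no common zero. So $\Gamma\cong U$, and \eqref{eq:hurwitz} gives $\disc(U)=3k$. If $n\geq3$ is odd, then $\disc(U)=3k+\varkappa$ by \eqref{eq:hurwitz} and Proposition~\ref{prop:pencil}(c), and Theorem~\ref{thm:cusps} applies. If $n$ is even, we apply the odd case to $U\times U_1$. By Example~\ref{ex:coin} this gives $\disc(U)\leq\frac92((n+1)^2-1)k$.
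\end{proof}

\subsection{Relating the ML degree to existence of the MLE}
\label{sec:existence}

For a facet $F$ of $P$, let $f_F$ be the sum of the terms of $f$ with exponent in $F$. We view it as a Laurent polynomial in $n-1$ variables, using the lattice in the affine span of $F$.

\begin{theorem}\label{thm:facets}
Consider a log-linear model with positive weights, of dimension $n$ and ML degree $k$. Then
\[ \sum_{F\text{ facet of }P}\mld(f_F)\leq\tfrac92\,n(n+2)\,k. \]
In particular, $P$ has at most $\frac92n(n+2)k$ facets.
\end{theorem}

\begin{proof}
Let $S\subset\PP^n$ be the hyperplane spanned by a facet $F$. We show that $\delta(S)\geq\mld(f_F)$. After an affine lattice transformation, $f$ is a polynomial in $t_n$ with constant term $f_F$, and $S=\{b_n=0\}$. The map $\mu_f$ extends to the open set where $f\neq0$ in $(\CC^*)^{n-1}\times\CC$. The extension has degree $k$. Its fiber over a general point of $S$ is finite, hence has at most $k$ points. Exactly $\mld(f_F)$ of them have $t_n=0$, and these are not in $U_f$.

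We now sum over $F$ and apply Theorem~\ref{thm:disc}. Each $f_F$ has positive coefficients, so each summand is at least one.
\end{proof}

The MLE fails to exist exactly when all observed states lie on one facet. So the data without an MLE are the counts in a union of at most $\frac92n(n+2)k$ coordinate subspaces. For unit weights, these are the data for which the all-ones vector is not polystable under the action in \cite{AKRS}.

\begin{example}\label{ex:circuit}
For $k\geq2$, consider the model $p_1\cdots p_k=c\,p_{k+1}\cdots p_{2k}$ with general $c>0$. It has dimension $n=2k-2$ and ML degree $k$. A facet omits one state from each side of the equation, so there are $k^2=\frac12(n+2)k$ facets. For these models the bound on the number of facets is attained up to a factor $9n$. \hfill\exSymbol
\end{example}

Enlarging a model can lower its ML degree. For example, adding edges to a graph until it is chordal gives ML degree one \cite{GMS}, at a cost in dimension. Theorem~\ref{thm:facets} limits all log-linear trade-offs of this kind. The \emph{complete Ising model} on $\{0,1\}^d$ is the log-linear model with $p(x)$ proportional to $\prod_{i\leq j}t_{ij}^{x_ix_j}$.

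\begin{corollary}\label{cor:ising}
If a log-linear model on $\{0,1\}^d$ of dimension $n$ and ML degree $k$ contains the complete Ising model, then $n(n+2)k\geq\frac29\left(\frac32\right)^d$.
\end{corollary}

\begin{proof}
Taking logarithms of ratios of distributions shows that each $x_ix_j$ is an affine function of the sufficient statistics of the larger model. So its polytope has the correlation polytope $\mathrm{conv}\{(x_ix_j)_{i\leq j}:x\in\{0,1\}^d\}$ as an affine image. Every such polytope has at least $(3/2)^d$ facets, by a theorem of Kaibel and Weltge \cite{KW} that sharpens \cite{FMPTW}. Now apply Theorem~\ref{thm:facets}.
\end{proof}

\subsection{Models of bounded ML degree}
\label{sec:bounded}

There are infinitely many polytopes with given $n$ and $k$, as the next example shows.

\begin{example}\label{ex:tower}
For $e\geq1$, let $f=1+t_2(1+t_1)^e$. In the coordinates $x_1=t_1$ and $x_2=t_2(1+t_1)^e$, we have $f=1+x_2$. The likelihood equations are $x_2/(1+x_2)=b_2$ and $eb_2x_1/(1+x_1)=b_1$. So the ML degree is one for all $e$. \hfill\exSymbol
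\end{example}

In suitable coordinates, this family is built from two fixed polynomials, and only the exponents vary. We show that the same holds whenever $n$ and $k$ are bounded, with polynomials of bounded degree in place of fixed ones.

\begin{theorem}\label{thm:structure}
For all $n,k\geq1$ there is an integer $N=N(n,k)$ with the following property. Let $f$ be a complex Laurent polynomial in $n$ variables with $1\leq\mld(f)\leq k$. After an invertible monomial change of the variables $t$, there are generators $x_1,\dots,x_n$ of the field $\CC(t)$, non-zero polynomials $q_1,\dots,q_N\in\CC[x]$ of degree at most $N$, and integers $m_{ij}$ and $e_j$, such that
\begin{equation}\label{eq:normalform}
t_i=x_i\prod_jq_j^{m_{ij}},\qquad f=\prod_jq_j^{e_j},
\end{equation}
and $m_{ij}=0$ unless $q_j\in\CC[x_1,\dots,x_{i-1}]$. Conversely, every $f$ of this form has $\mld(f)\leq N^{2n}$.
\end{theorem}

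\begin{proof}
Throughout, \emph{bounded} means bounded in terms of $n$ and $k$.

\emph{Step 1: a bounded open subset.} Let $\mathcal B\subset\CC^n$ be the union of the hypersurfaces with $\delta>0$. It has bounded degree by Theorem~\ref{thm:disc}. Put $Y=\mu_f^{-1}(\CC^n\setminus\mathcal B)$, and let $\tilde Y$ be the normalization of $\CC^n\setminus\mathcal B$ in $\CC(t)$. Over a general point of any hypersurface in $\CC^n\setminus\mathcal B$, the variety $Y$ has $\mld(f)$ points. By Zariski's main theorem, outside a subset of codimension two, $\tilde Y$ is unramified and $Y\to\tilde Y$ has an inverse. The inverse extends because $Y$ is affine and $\tilde Y$ is normal. By purity of the branch locus, $Y=\tilde Y$ is a finite \'etale cover of $\CC^n\setminus\mathcal B$.

Such covers form a bounded family. Indeed, consider an irreducible family of hypersurfaces. The complement of the geometric generic member has finitely many covers of degree at most $k$, and they spread out after a generically finite base change. The family of complements is topologically locally trivial over a dense open set, so these give all covers of the general member. Noetherian induction finishes the argument. By resolution in families, $Y$ has a good compactification $(X,D)$ that is a fiber of one of finitely many smooth projective families with relative snc divisor.

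Call a rational function on $X$ bounded if its polar divisor has bounded degree. Equivalently, it is a quotient of forms of bounded degree. Let $\Uc=\Oc(Y)^*/\CC^*$. Since $X$ is rational, $\Uc$ is the kernel of $\bigoplus_i\ZZ D_i\to H^2(X,\ZZ)$. Only finitely many such lattices occur, so $\Uc$ has bounded rank and a basis of bounded functions. Another basis consists of $t_1,\dots,t_n$ and the irreducible equations $g$ of the components of $(\CC^*)^n\setminus Y$. These need not be bounded. However, every $\theta_jg/g$ is bounded, in any monomial coordinates. It is the quotient of two wedge products of logarithmic differentials of units, and these are sections of $K_X+D$.

\emph{Step 2: bounded coordinates.} Write $K_i=\CC(t_1,\dots,t_i)$. We construct bounded units $x_j$ with $t_j/x_j\in K_{j-1}$, changing the monomial coordinates as we go. Suppose that $x_1,\dots,x_i$ have been found, where $0\leq i<n$. For each $g$, project its Newton polytope to the last $n-i$ coordinates, and let $L_g\subseteq\RR^{n-i}$ be the parallel linear space. Let $L$ be minimal among the non-zero $L_g$, and let $G=\{g:L_g=L\}$. If all $L_g$ vanish, take $L=\RR^{n-i}$ and $G=\emptyset$. Change $t_{i+1},\dots,t_n$ so that $L$ corresponds to $t_{i+1},\dots,t_l$. After multiplying by monomials, $G\subset K_l$.

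For $g\in G$, consider the $l$ bounded functions
\[ \phi=\Big(\frac{g}{\theta_{i+1}g},\ \frac{\theta_{i+2}g}{\theta_{i+1}g},\dots,\frac{\theta_lg}{\theta_{i+1}g},\ x_1,\dots,x_i\Big). \]
By Lemma~\ref{lem:gauss}, the first has order one along $g=0$, and the others are algebraically independent on $g=0$. Hence $\phi$ is a transcendence basis of $K_l$, and $\ord_gc(\phi)$ is the order of the polynomial $c$ in its first variable. By B\'ezout's theorem, a bounded $u\in K_l^*$ satisfies a non-trivial equation $\sum_jc_j(\phi)u^j=0$ of bounded degree. Two of its terms have the same order. So $|\ord_gu|$ is bounded.

Next, the sublattice $\Uc\cap K_l$ has a bounded basis. This is clear if $l=n$. Otherwise $G\neq\emptyset$, and a general fiber of $(t_1,\dots,t_l)$ is a component of a fiber of $\phi$, so it has bounded degree in $X$. Cut a very general such fiber down to a curve by very general hyperplanes. A unit lies in $K_l$ if and only if it is constant on this curve, that is, if and only if it has order zero at each puncture. In the bounded basis of $\Uc$, this is a system of linear equations with bounded integer coefficients.

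It follows that the common kernel $\Uc'$ of the $\ord_g$ with $g\in G$ on $\Uc\cap K_l$ has a bounded basis. By minimality of $L$, the lattice $\Uc'$ is the direct sum of $\Uc\cap K_i$ and the monomials in $t_{i+1},\dots,t_l$. The first summand has a bounded basis by the previous stage. So it has a complement with a bounded basis $x_{i+1},\dots,x_l$. After a monomial change of $t_{i+1},\dots,t_l$, we have $t_j/x_j\in K_i$ for $i<j\leq l$. This completes the induction.

\emph{Step 3: conclusion.} We have $K_i=\CC(x_1,\dots,x_i)$ for all $i$. The members of a bounded basis of $\Uc$ are rational functions of $x$ of bounded degree. Let the $q_j$ be their irreducible factors, together with suitable constants. The units $f$ and $t_i/x_i$ are Laurent monomials in the $q_j$. Since $t_i/x_i\in K_{i-1}$, it involves only factors in $\CC[x_1,\dots,x_{i-1}]$.

For the converse, the solutions of $\mu_f=b$ for general $b$ are isolated and lie in any given dense open set. By \eqref{eq:normalform} they are critical points of a function $\sum_i b_i\log x_i+\sum_j\lambda_j\log q_j$. Clearing denominators gives $n$ equations of degree at most $N^2$.
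\end{proof}

\begin{corollary}\label{cor:width}
Let $f$ be a squarefree Laurent polynomial in $n$ variables with $1\leq\mld(f)\leq k$. Then its Newton polytope has lattice width at most $N(n,k)^2$.
\end{corollary}

\begin{proof}
As $f$ is squarefree, the width in the last coordinate is the number of distinct non-zero roots of $f$ in $t_n$ over the algebraic closure of $K_{n-1}$. Each of these gives a root of some $q_j$ in $x_n$.
\end{proof}

The polynomials $(1+t)^e$ show that the corollary fails without the squarefree hypothesis.

\section{Counting cusps}
\label{sec:cusps}

In this section we prove Theorem~\ref{thm:cusps}. We attach a number to certain open subsets of $T$. For $T$ itself it is at most $(n^2-1)k/4$. It does not increase as we remove suitable curves, it drops by at least $1/18$ for each cusp, and it ends at zero.

Let $n\geq3$ be odd, and let $\pi$ and $X_T$ be as in Proposition~\ref{prop:pencil}. Since $U$ is closed in $(\CC^*)^r$, along each component of $X_T\setminus U$ some coordinate $z_i$ has a zero or a pole. So we can fix a rank one local system $\Lc$ of finite order on $U$ with non-trivial monodromy around all of these components.

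\subsection{An invariant of the base}

\begin{definition}
A \emph{base} is a good compactification $(B,\Delta)$ of an affine open set $B^\circ\subseteq T$ with the following property. At each point of $B$, the valuations $\ord_E$ of the components $E$ of $\Delta$ through that point are linearly independent on $\Oc(B^\circ)^*$.
\end{definition}

The toric surface $\PP^1\times\PP^1$ with its boundary is a base. The blow-up of a base at a crossing point of $\Delta$ is a base. If $C$ is a smooth irreducible curve and $\Delta+C$ is snc, then $(B,\Delta+C)$ is a base, because $C\cap B^\circ$ has a global equation on $B^\circ$. For a subvariety $V\subseteq B$, let $U_V$ be the preimage of $V\cap B^\circ$ in $U$. We write $Z$ for the closure in $B$ of $\pi(\Gamma)\cap B^\circ$.

An element $\alpha=\sum_j\alpha_j\otimes u_j$ of the compact torus $\RR/\ZZ\otimes(\Oc(B^\circ)^*/\CC^*)$ defines a unitary local system on $B^\circ$, with connection $d+\sum_j\alpha_j\,du_j/u_j$. Let $\alpha_E\in\RR/\ZZ$ be its residue along $E$, and let $\Lc_\alpha$ be the tensor product of its pullback with $\Lc$. We write $\EE$ for the average over $\alpha$. By the definition of a base, the $\alpha_E$ for the components through any one point are independent and uniformly distributed.

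By resolution of singularities, $U_B$ has a good compactification $(X,D)$ with a morphism $\pi:X\to B$ that agrees with $X_T$ over $B^\circ$. We call it a \emph{total space}. The residue of $\Lc_\alpha$ along $D_i$ is
\begin{equation}\label{eq:residues}
a_i\equiv a_i^0+\sum_E\ord_{D_i}(\pi^*E)\,\alpha_E\pmod\ZZ,
\end{equation}
where $a_i^0$ is the residue of $\Lc$. If $D_i$ lies over $\Delta$, then $a_i$ is not constant. Otherwise $a_i=a_i^0\neq1$. So (H2) applies to $U_B$ for all $\alpha$ outside finitely many real hypersurfaces. Off these hypersurfaces the integers $\chi^p(U_B,\Lc_\alpha)$ are locally constant, by Lemma~\ref{lem:hrr}. It therefore suffices to compute or compare them for $\alpha$ of finite order.

Define $\tau=\tau_0+\tau_1+\tau_2$, with $\tau_j$ a class in $H^{2j}(B)$ depending on $\xi$, by
\[ Q(\Omega^1_B(\log\Delta))\cdot\tau=\pi_*\Big(Q(\Omega^1_X(\log D))\cdot\EE\prod_i\beta(a_i,D_i)\Big). \]
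Let $V$ be a general point, a general very ample curve, or $B$ itself. Its preimage in $X$ is smooth and transversal to $D$, with conormal bundle pulled back from $V$. So Lemma~\ref{lem:hrr} gives
\begin{equation}\label{eq:tau}
\EE\,h(U_V,\Lc_\alpha)=\int_VQ(\Omega^1_V(\log\Delta))\cdot\tau .
\end{equation}
Very ample classes span $H^2(B)$, since $B$ is rational. Hence these equations determine $\tau_0$, $\sh\tau_1$ and $\sh^2\tau_2$ in turn. They show that all three are holomorphic in $\xi$ and do not depend on the total space. We define
\[ \Sigma(B,\Delta)=\sh^2\int_B\tau_2,\qquad\Theta(B,\Delta)=\Theta(\Sigma(B,\Delta)). \]

\begin{lemma}\label{lem:start}
For the toric base $\PP^1\times\PP^1$ we have $\Theta(B,\Delta)\leq(n^2-1)k/4$. For any base, blowing up a crossing point of $\Delta$ does not change $\Theta(B,\Delta)$.
\end{lemma}

\begin{proof}
For the toric base $\Omega^1_B(\log\Delta)$ is trivial, so $\Sigma=\EE\,h(U,\Lc_\alpha)$. By (H2) this is a combination of the $e^{j\xi}$ with $|j|\leq n/2$, with non-negative coefficients of sum $k$. This gives the first claim. For the second, use one total space for both bases. The bundle $\Omega^1_B(\log\Delta)$ pulls back to the corresponding bundle on the blow-up. So the new class $\tau$ pushes forward to the old one.
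\end{proof}

\subsection{Moving a curve}

Let $C_0$ be a smooth very ample curve on a base, not contained in $Z$, such that $\Delta+C_0$ is snc. Let $C_\zeta$ be a general pencil through $C_0$, with equations $g_\zeta=g_0+\zeta g_\infty$ on $B^\circ$. Let $U_\zeta\subset U_B$ be the set where $g_\zeta\circ\pi\neq0$. The units on $B^\circ\setminus C_\zeta$ are generated by $g_\zeta$ and the units on $B^\circ$. This identifies the tori of parameters $\alpha$ for $\zeta=0$ and for general $\zeta$. For general $\zeta$, put
\[ G_\alpha=h(U_\zeta,\Lc_\alpha)-h(U_0,\Lc_\alpha). \]

\begin{lemma}\label{lem:move}
We have $\Sigma(B,\Delta)-\Sigma(B,\Delta+C_0)=\EE\,G_\alpha$. For almost all $\alpha$, the function $G_\alpha$ is a non-negative combination of the $e^{j\xi}$ with $j\in\frac12+\ZZ$. In particular, $\Theta(B,\Delta+C_0)\leq\Theta(B,\Delta)$.
\end{lemma}

\begin{proof}
Let $(X,D)$ be a total space for $\Delta$, and write $\tilde C_\zeta=\pi^*C_\zeta$. For general $\zeta$, Bertini's theorem shows that $(X,D+\tilde C_\zeta)$ is a total space for $\Delta+C_\zeta$. We claim that it has the same class $\tau$. In $K$-theory, the logarithmic cotangent bundles of $B$ and $X$ change by $\Oc_{C_\zeta}$ and by its pullback, and these changes cancel. Now expand the product of the factors $\beta$ into monomials in the boundary divisors. A monomial vanishes unless its divisors have a common point. By \eqref{eq:residues}, its coefficient then depends only on the independent variables $\alpha_E$ at the image of that point. So the averaged coefficient is unchanged if the monomial does not involve $\tilde C_\zeta$. Otherwise it is zero, by \eqref{eq:average}. This proves the claim.

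Outside the fibers over finitely many points, $\tilde C_0$ is also smooth and transversal to $D$. There is a total space for $\Delta+C_0$ that agrees with $X$ away from these fibers. A general curve misses the finitely many points, and the same computation over that curve shows that $\tau_0$ and $\tau_1$ do not change when we add $C_0$. The bundles $\Omega_B^1(\log(\Delta+C_\zeta))$ and $\Omega_B^1(\log(\Delta+C_0))$ have the same Chern classes. Subtracting the two instances of \eqref{eq:tau} with $V=B$ gives the first assertion.

For the second, let $\alpha$ have finite order and be such that (H2) applies to $U_0$ and $U_\zeta$. These varieties are fibers of the smooth map
\[ \rho:\{(z,\zeta)\in U_B\times\CC: g_\zeta(\pi(z))\neq0\}\to\CC, \]
and their local systems are restrictions of one local system $\mathcal N$. Consider the specialization map from $H^n_c(U_0,\mathcal N)$ to the nearby cycles of $R^n\rho_!\mathcal N$ at zero. It transports a compactly supported class to nearby fibers, using a trivialization of $\rho$ near a compact subset of $U_0$. Together with the same map for $\mathcal N^\vee$, it preserves the intersection pairing. This pairing is perfect on $U_0$ by (H2), so the map is injective. It is a morphism of mixed Hodge structures, hence strict for $F$. By (H3),
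\[ \dim\Gr_F^pH^n_c(U_0,\mathcal N)\leq\dim\Gr_F^pH^n_c(U_\zeta,\mathcal N)\qquad\text{for all }p. \]
The other cohomology groups vanish, and $p-n/2\in\frac12+\ZZ$ because $n$ is odd. The last assertion follows from Lemma~\ref{lem:theta}.
\end{proof}

\subsection{The contribution of a cusp}

\begin{lemma}\label{lem:cusp}
Let $x\in B^\circ$ be the image of exactly $\varkappa_x$ cusps. Let $C'$ and $C_0$ be general very ample curves through $x$. Then
\[ \Theta(B,\Delta+C'+C_0)\leq\Theta(B,\Delta)-\frac{\varkappa_x}{18}. \]
\end{lemma}

\begin{proof}
Adding $C'$ does not increase $\Theta$. We then add $C_0$, and compute $G_\alpha(0)$ and $G_\alpha'(0)$ for this second step by Lemma~\ref{lem:hrr}. Let $a'$ and $a$ be the residues along $C'$ and $C_\zeta$. They are independent and uniform. For $v\notin\ZZ$ we write $\saw{v}=v-\lfloor v\rfloor-\frac12$.

Both curves are transversal to the image of $d\pi$ at each critical point over $x$. So their preimages $\tilde C'$ and $\tilde C_0$ in $X_T$ are smooth near the fiber over $x$. Choose a total space $(X,D)$ for $\Delta+C'$ that agrees with $X_T$ near this fiber. By Bertini's theorem and Proposition~\ref{prop:pencil}(b), the divisor $D+\tilde C_0$ is snc except at the critical points over $x$. At such a point there are coordinates $(v,y)\in\CC\times\CC^{n-1}$ with
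\[ \tilde C'=\{v=0\},\qquad\tilde C_0=\{v=\varphi(y)\}, \]
where $\varphi$ has type $A_1$ or $A_2$. Since $n-1$ is even, the monodromy eigenvalues of $\varphi$ are $e^{2\pi i\gamma}$, with $\gamma=0$ for $A_1$ and $\gamma=\pm\frac16$ for $A_2$. Let $M$ be the sum of the Milnor numbers over $x$.

As $\zeta$ moves away from zero, the Euler characteristic of $\tilde C'\cap\tilde C_\zeta$ drops by $M$. All other intersections of boundary divisors stay smooth and keep their Euler characteristics, and so does $\tilde C_\zeta$ itself. Hence $G_\alpha(0)=M$. Moreover, the open parts of $\tilde C'$ and $\tilde C_\zeta$ each gain $M$ in Euler characteristic, and those of the other components of $D$ gain nothing. Therefore
\begin{equation}\label{eq:first}
G'_\alpha(0)=-M\saw{a}-M\saw{a'}+\sum_R\saw{a_R}\,\chi(R^\circ),
\end{equation}
where $R$ runs over the exceptional divisors of a resolution of $D+\tilde C_0$.

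To resolve, first blow up the fiber over $x$. Its preimage is a $\PP^1$-bundle, which the strict transforms of $\tilde C'$ and $\tilde C_0$ meet in two disjoint sections. Over smooth points of the fiber no more is needed, and the contribution to \eqref{eq:first} is zero because $\chi(\CC^*)=0$. Over a critical point, a chart is $\{vw=\varphi(y)\}$. The exceptional divisor is $v=0$, and the two sections are $w=\infty$ and $w=1$. Near these sections, the blow-up with its exceptional divisor is the product of $(\CC^{n-1},\{\varphi=0\})$ and a disc. A canonical resolution \cite{BM} of this pair respects the product structure, so it is transversal to the strict transforms. Thus $a_R\equiv N_R(a+a')$, where $N_R$ is the multiplicity of $R$ in the pullback of the exceptional divisor.

We have $\saw{Nv}=\sum_{j=0}^{N-1}\saw{v+j/N}$. So, by A'Campo's formula \cite{AC}, the part of the last sum in \eqref{eq:first} that lies over a point $(0,0,w)$ is $\sum_\gamma\pm\saw{a+a'+\gamma}$. Here $e^{2\pi i\gamma}$ runs over the monodromy eigenvalues on the cohomology of the Milnor fiber of $v$ at that point, and the sign is given by the degree. At $w=0$ the Milnor fiber is a tube around $\{\varphi=0\}$, hence contractible. For $w\notin\{0,1,\infty\}$ it is the Milnor fiber of $\varphi$, whose reduced cohomology lies in the odd degree $n-2$. These values of $w$ form a set of Euler characteristic $-1$. The terms of degree zero cancel, and we obtain
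\[ G'_\alpha(0)=\sum_\gamma\big(\saw{a+a'+\gamma}-\saw{a}-\saw{a'}\big), \]
with one term $\gamma=0$ for each fold over $x$ and two terms $\gamma=\pm\frac16$ for each cusp.

Suppose that $a,a'>0$ and $a+a'<\frac16$. Then each fold contributes $\frac12$ and each cusp contributes $2$. So $2|G'_\alpha(0)|-G_\alpha(0)=2\varkappa_x$. The same holds at $(-a,-a')$. These two triangles have total area $\frac1{36}$. Lemmas~\ref{lem:theta} and~\ref{lem:move} now give $\EE\,\Theta(G_\alpha)\geq\varkappa_x/18$.
\end{proof}

\subsection{Normal crossings}

\begin{lemma}\label{lem:end}
Suppose that $U_B$ contains no cusp, that $Z$ is smooth, and that $\Delta+Z$ is snc. Then $\Theta(B,\Delta)=0$.
\end{lemma}

\begin{proof}
The curve $\Gamma^\circ=\Gamma\cap U_B$ is a finite \'etale cover of $Z^\circ=Z\cap B^\circ$. By Proposition~\ref{prop:pencil}(b) and (H2), over $B^\circ\setminus Z$ the complex $R\pi_!\Lc_\alpha$ is a single variation of Hodge structure $\VV_\alpha$, in degree $n-2$. Its monodromy around $Z$ is unipotent by the Picard--Lefschetz formula, as $n-2$ is odd. Let $\mathcal V_\alpha$ be its extension to $B$ with nilpotent residue along $Z$ and residue eigenvalues in $(0,1]$ along $\Delta$.

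Take nearby and vanishing cycles of $R\pi_!\Lc_\alpha$ for an equation of $Z^\circ$ in $B^\circ$. They are variations $\Psi_\alpha$ and $\Phi_\alpha$ on $Z^\circ$, in degree $n-2$. Their exact triangle gives
\begin{equation}\label{eq:three}
(-1)^n\chi^p(U_B,\Lc_\alpha)=\chi^p(B^\circ\setminus Z,\VV_\alpha)+\chi^p(Z^\circ,\Psi_\alpha)-\chi^p(Z^\circ,\Phi_\alpha).
\end{equation}
The filtered extensions that compute the first two terms in (H3) are $\mathcal V_\alpha(-Z)$ and $\mathcal V_\alpha|_Z$. There is an exact sequence
\[ 0\to\Omega^q_B(\log(\Delta+Z))(-Z)\to\Omega^q_B(\log\Delta)\to\Omega^q_Z(\log\Delta)\to0. \]
So these two terms add up to $\sum_q(-1)^q\chi(B,\Omega_B^q(\log\Delta)\otimes\Gr_F^{p-q}\mathcal V_\alpha)$. The variation $\Phi_\alpha$ is the direct image of a rank one unitary local system on $\Gamma^\circ$. Its Hodge type is $(\frac{n-1}2,\frac{n-1}2)$, that of the vanishing cycle of an $A_1$ singularity. Its residue at each puncture is uniformly distributed.

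Define $\upsilon=\upsilon_0+\upsilon_1+\upsilon_2$ by
\[ \upsilon=\EE\sum_pe^{(p-(n-2)/2)\xi}\,\ch(\Gr_F^p\mathcal V_\alpha)\prod_{E\subseteq\Delta}\frac{E}{1-e^{-E}} . \]
Apply Riemann--Roch to the first two terms of \eqref{eq:three}, and Lemma~\ref{lem:hrr} with \eqref{eq:average} to the third. This gives
\[ \EE\,h(U_B,\Lc_\alpha)=\int_BQ(\Omega^1_B(\log\Delta))\cdot\upsilon-\co\,\chi(\Gamma^\circ). \]
Let $Z'$ be the closure of the cycle $\pi_*\Gamma^\circ$. The same computation over a general very ample curve $C$ gives
\[ \EE\,h(U_C,\Lc_\alpha)=\int_CQ(\Omega^1_C(\log\Delta))\cdot\upsilon+C\cdot Z', \]
and over a general point it gives $\upsilon_0$. Comparing with \eqref{eq:tau}, we find $\tau_0=\upsilon_0$, then $\sh\tau_1=\sh\upsilon_1+Z'$, and finally
\[ \Sigma(B,\Delta)=\sh^2\int_B\upsilon_2-\co\,\big(\chi(\Gamma^\circ)+(K_B+\Delta)\cdot Z'\big). \]

Since $\Theta(\co)=0$ and $\sh^2=\xi^2+O(\xi^4)$, it remains to show that $\upsilon_2$ vanishes at $\xi=0$. There $\upsilon$ is the average of $\ch(\mathcal V_\alpha)\prod_E E/(1-e^{-E})$. In (H4) all terms involving $Z$ vanish, because its residue is nilpotent and commutes with the others. What remains of the top degree part is a sum of terms
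\[ \tfrac12\big(a^2-a+\tfrac16\big)E^2\qquad\text{and}\qquad\big(a-\tfrac12\big)\big(a'-\tfrac12\big). \]
Here $a$ is a residue eigenvalue along $E$, and $(a,a')$ is a pair of joint eigenvalues at a point of $E\cap E'$. Modulo $\ZZ$ these are fixed translates of $\alpha_E$ and $(\alpha_E,\alpha_{E'})$. So every term has average zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cusps}]
Start with the toric base. For each image of a cusp in turn, add two curves as in Lemma~\ref{lem:cusp}, avoiding the other images. This removes all cusps and lowers $\Theta$ by at least $\varkappa/18$.

Next choose a sequence of point blow-ups that makes $Z$ smooth and the total transform of $\Delta+Z$ snc. Before each blow-up, add general very ample curves through the center until it is a crossing point of the boundary. These curves are transversal to $\Delta+Z$ away from the center. After the blow-up they meet the exceptional curve in general points, and they avoid all later centers. So we reach a base as in Lemma~\ref{lem:end}. By Lemmas~\ref{lem:start} and~\ref{lem:move}, none of these steps increases $\Theta$. Hence $0\leq(n^2-1)k/4-\varkappa/18$.
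\end{proof}

\section{Comparison with general weights}
\label{sec:comparison}

We compare our results with the case of general weights, where $k$ is the normalized volume of $P$.

\subsection{Facets}
For general weights, a lattice triangulation of $P$ has at most $k$ maximal simplices, so $P$ has at most $(n+1)k$ facets. For special weights the volume is not bounded in terms of $n$ and $k$, by Example~\ref{ex:tower}. Theorem~\ref{thm:facets} shows that the bound on facets survives, at the cost of a factor of order $n$.

\subsection{Finiteness}
Up to lattice equivalence, there are finitely many lattice polytopes of given dimension and volume \cite{LZ}. Esterov proved a version for irreducible tuples of polytopes of given mixed volume, which describes polynomial systems with general coefficients and few solutions \cite{Est}. Theorem~\ref{thm:structure} is a counterpart for likelihood equations with arbitrary coefficients.

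\medskip

Two quantitative questions remain. By Example~\ref{ex:circuit} and Theorem~\ref{thm:facets}, the largest ratio of facets to ML degree has order between $n$ and $n^2$, and we do not know the true order. Our proof also gives no explicit value of $N(n,k)$. In particular, we do not know whether the width in Corollary~\ref{cor:width} is bounded in terms of $k$ alone.

\appendix

\section{General projections to a surface}
\label{app:pencil}

In this appendix we prove Proposition~\ref{prop:pencil}. Every condition below holds for all planes $\Lambda=\CC b+\CC b'$ in a dense Zariski open subset of the Grassmannian.

\begin{proof}[Proof of Proposition~\ref{prop:pencil}]
For (a), Bertini's theorem shows that $\Gamma=\pr^{-1}(\PP\Lambda)$ is a smooth curve. For $(z,[c])\in\Gamma$, choose $c'\in\Lambda$ independent of $c$. Let $\mathsf H$ be the Hessian of $\log z^c$ on $U$ at $z$, and put $\eta=\omega_{c'}(z)$. The kernel of $d\pr$ at $(z,[c])$ is $\ker\mathsf H$. So $\det\mathsf H$ does not vanish identically on $\mathcal Z$. The locus where $\mathsf H$ has corank at least two has image of codimension at least two, which a general line avoids.

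The triples $(z,[c],\Lambda)$ with $(z,[c])\in\mathcal Z$ and $c\in\Lambda$ form a smooth irreducible variety. Its fibers over the Grassmannian are the curves $\Gamma$, so a general $\Gamma$ avoids any given subset of codimension two. For fixed $(z,[c])$, the covector $\eta$ takes all values as $c'$ varies. Hence $\eta\neq0$ on $\Gamma$. It follows that $d\pi$ has rank one there, and that $\Gamma$ is the critical locus of $\pi$.

Put $\vartheta=\eta^{\mathsf T}\mathrm{adj}(\mathsf H)\,\eta$. Up to a unit, this is the determinant of $\mathsf H$ restricted to $\ker\eta$. The locus where $\mathsf H$ has corank one and $\vartheta=0$ has codimension at least two. Where $\mathsf H$ is invertible and $\eta\neq0$, the equation $\vartheta=0$ defines a smooth hypersurface. By generic smoothness, $\vartheta$ has only simple zeros on $\Gamma$, and $\mathsf H$ is invertible at them.

Near a given point, $\Gamma$ is defined by $\omega_c+\lambda\omega_{c'}=0$ for a function $\lambda$ on $\Gamma$. Its tangent vectors satisfy $\mathsf H\dot z+\dot\lambda\eta=0$. If $\vartheta\neq0$, the fiber has an $A_1$ singularity and $\eta(\dot z)\neq0$ for non-zero tangent vectors, so the point is a fold. If $\vartheta=0$, then $\lambda$ is a coordinate on $\Gamma$, and $\omega_{c'}|_\Gamma=-(\vartheta/\det\mathsf H)\,d\lambda$ has a simple zero. By the splitting lemma there are local coordinates in which
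\[ \pi=\big(u,\ g(u,y)+y_2^2+\dots+y_{n-1}^2\big), \]
with $du=\omega_{c'}$, $g_{yy}(0)=0$ and $g_{uy}(0)\neq0$. On $\Gamma$ we have $du=-(g_{yy}/g_{uy})\,dy$. The zero is simple, so $g_{yyy}(0)\neq0$ and the fiber has an $A_2$ singularity.

For (b), fix a good compactification $(X_0,D_0)$ of $U$. Let $\ell_i(c)$ be the residue of $\omega_c$ along the $i$th boundary component. Consider the integral linear forms $\ell_i$ for the components through one boundary point. No non-trivial combination of them with non-negative integer coefficients vanishes. Otherwise some arc would leave $U$ and converge in $(\CC^*)^r$. So if they span a line, they are positive multiples of one form. For general $\Lambda$, the map $\pi$ then tends to infinity in $T$ at that point. If they span a larger space, they separate the points of a general $\Lambda$. Then $\omega_b$ and $\omega_{b'}$ are independent in the fiber of $\Omega^1_{X_0}(\log D_0)$.

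Resolve the map $(z^b,z^{b'}):X_0\dashrightarrow\PP^1\times\PP^1$ by blowing up strata, and let $X_T$ be the preimage of $T$. The logarithmic cotangent bundle pulls back under these blow-ups. So $\omega_b$ and $\omega_{b'}$ are independent in it at every point of $X_T\setminus U$. As they are regular there, their restrictions to the stratum through the point are independent. This proves (b).

For (c), the map $\Gamma\to T$ is proper by (b). So a general form $\omega$ in the pencil has a simple pole at every puncture of $\Gamma$, and hence has $-\chi(\Gamma)$ zeros on $\Gamma$. Locally $\omega$ is a multiple of $\omega_c+\lambda_0\omega_{c'}$, which restricts to $(\lambda_0-\lambda)\,\omega_{c'}|_\Gamma$. Its zeros are simple. They are the $k$ points of a general fiber of $\pr$ and the $\varkappa$ cusps.
\end{proof}

\section{The logarithmic Gauss map}
\label{app:gauss}

In this appendix we prove the lemma used for Theorem~\ref{thm:structure}. The argument is the classical proof that the fibers of a Gauss map are linear.

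\begin{lemma}\label{lem:gauss}
Let $0\leq i<l$, and let $g$ be an irreducible Laurent polynomial in $t_1,\dots,t_l$. Suppose that the projection of its Newton polytope to the last $l-i$ coordinates is full-dimensional. Then $g$ does not divide $\theta_jg$ for $j>i$. Moreover, the functions $t_1,\dots,t_i$ and $\theta_jg/\theta_{i+1}g$ for $i+2\leq j\leq l$ are algebraically independent on $\{g=0\}$.
\end{lemma}

\begin{proof}
If $g$ divides $\theta_jg$, then the quotient is constant, by comparing Newton polytopes. So all terms of $g$ have the same degree in $t_j$, against the hypothesis. In particular, $\{g=0\}$ dominates the first $i$ coordinates.

Suppose that the functions are dependent. Take a general point of $\{g=0\}$, fix its first $i$ coordinates, and write $t_j=e^{y_j}$ for $j>i$. We obtain a smooth germ of a hypersurface in $\CC^{l-i}$. Let $\nu$ be its normal covector, scaled to have first entry one. The map $\nu$ has constant rank $\varrho<l-i-1$, so it factors through a submersion with values $(u_1,\dots,u_\varrho)$. Since $\langle\nu,dy\rangle=0$, the function $\langle\nu,y\rangle$ depends only on $u$, and its partial derivatives are $\langle\partial\nu/\partial u_j,y\rangle$. So each fiber of $u$ satisfies $\varrho+1$ independent affine linear equations. It has dimension $l-i-1-\varrho>0$, hence it is open in the affine space that they define.

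Thus $g$ vanishes along a line through our point in the coordinates $y$, with some direction $v\neq0$. Group the terms of $g$ by the pairing of $v$ with their last $l-i$ exponents. Distinct exponential functions are linearly independent, so each group vanishes at the point. No group is divisible by $g$, because its projected Newton polytope is not full-dimensional. There are only finitely many subsums of $g$, so this contradicts the choice of a general point.
\end{proof}

\end{document}
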